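\documentclass[12pt,leqno]{article}

\usepackage{amsmath,amssymb,latexsym,theorem}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\operatorname{\mathbb{E}}}
\newcommand{\PP}{\operatorname{\mathbb{P}}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\vare}{\varepsilon}
\newcommand{\bone}{\boldsymbol{1}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bdelta}{\boldsymbol{\delta}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\oxi}{\bar{\xi}}
\newcommand{\Hn}{\mathrm{H}_0}
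\newcommand{\Ha}{\mathrm{H}_{\mathrm{A}}}
\newcommand{\stoch}{\stackrel{\PP}{\longrightarrow}}
\newcommand{\proofstart}{\noindent{\bf Proof.} }
\newcommand{\proofend}{\hfill\mbox{$\Box$}\medskip}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\numberwithin{equation}{section}

\theoremstyle{change} \theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Thm}[Lem]{Theorem.}
\newtheorem{Pro}[Lem]{Proposition.}
\newtheorem{Cor}[Lem]{Corollary.}
\theorembodyfont{\rm}
\newtheorem{Rem}[Lem]{Remark.}

\begin{document}

\begin{center}
{\bfseries\Large Exact change detection in the Cox--Ingersoll--Ross model\\[2mm]
and in general one-dimensional diffusions}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The usual tests for a change in the drift of a diffusion rest on a Brownian bridge limit, which requires a correct parametric model, ergodicity and a long sample. We remove all three requirements. If the observations are ranked by local time instead of calendar time, the CUSUM process of a continuously observed one-dimensional diffusion is exactly a Brownian bridge, for every length of the sample and every drift function. This covers the subcritical, critical and supercritical Cox--Ingersoll--Ross (CIR) processes, with or without the Feller condition. In the ergodic case the new test process is asymptotically equivalent to the classical one, so no local power is lost. We prove a finite-sample deviation inequality under the alternative, and construct a confidence set for the change point with exact, model-free coverage. In the ergodic CIR model the test is consistent and the size of the confidence set is bounded in probability.
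\end{abstract}

\section{Introduction}

Our starting point is the model of \citet{CIR},
\begin{equation}\label{eq:CIR}
\dd X_t=(a-bX_t)\,\dd t+\sigma\sqrt{X_t}\,\dd W_t,\qquad t\geq0,
\end{equation}
with $a>0$, $\sigma>0$ and $b\in\RR$, observed continuously on $[0,T]$. For $b>0$, \citet{PS} constructed a CUSUM process for detecting a change in $(a,b)$ and proved that it converges to a Brownian bridge as $T\to\infty$. They also proved that their test is consistent and that the error of their change-point estimator is bounded in probability.

They point out that a change test studied only under the null hypothesis amounts to a test of fit. Consistency answers one half of this concern, since it shows that a change leads to rejection. The other half is whether a rejection indicates a change. The Brownian bridge limit gives no control of false rejections if the drift is not affine, if $b\leq0$, or if $T$ is short compared with the relaxation time $1/b$. At $b=0$ even the drift estimators have non-Gaussian limits \citep{Overbeck,BK}. Other drift change tests for diffusions are also asymptotic, and assume a parametric model with ergodic behavior \citep{LNY,NN,DFKK,TKU}. Finite-sample, distribution-free confidence sets for a change point have recently been obtained by \citet{DR} and \citet{HRa,HRb}. They require exchangeable observations within each segment, which excludes diffusions.

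We will consider the null hypothesis
\[
\Hn:\ (X_t)_{t\in[0,T]}\text{ is a diffusion, }\ \dd X_t=\beta(X_t)\,\dd t+\gamma(X_t)\,\dd W_t,
\]
where the functions $\beta$ and $\gamma$ are unspecified, and the alternative hypothesis
\begin{align*}
\Ha:\ \exists\tau\in(0,T):\ &(X_t)_{t\in[0,\tau]}\text{ is a diffusion with coefficients }\beta',\gamma\text{ and, given this segment,}\\
&(X_t)_{t\in[\tau,T]}\text{ is a diffusion with coefficients }\beta'',\gamma\text{ started from }X_\tau.
\end{align*}
The main result, Theorem \ref{thm:exact}, gives a CUSUM process that is \emph{exactly} a standard Brownian bridge under $\Hn$, for every $T$. No recurrence, moment or smoothness condition is needed. The classical process accumulates the increments $\dd X_t$ in the order of $t/T$. We accumulate them in the order of $L_t^{X_t}/L_T^{X_t}$, where $L$ is the local time, so that the early visits to each level are compared with the late visits to the same level. For an ergodic process the two orders nearly agree, and Theorem \ref{thm:equiv} shows that so do the two test processes. Thus the test of Pap and Szab\'o, and also the test based on the likelihood score, has a counterpart with the same local power whose level is exact for all diffusions. We know of no earlier result of this kind, even within the CIR or the Ornstein--Uhlenbeck family.

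The proofs draw on two bodies of earlier work. The first is the invariance of a Markov chain under rearrangement of its transitions \citep{Whittle,DF,Zaman}, which \citet{BM} used for exact tests of fit. Grid crossings were used by \citet{JR} to test the continuous martingale hypothesis. The second is the conditioning of Brownian motion on its local times \citep{Aldous,WY}. \citet{AHSa} showed that stochastic integrals of functions of level and local time form a white noise. \citet{AHSb} described the conditioning, for perturbed reflecting Brownian motion stopped at an inverse local time, as a decomposition of Gaussian measures. Our Theorem \ref{thm:field} is a counterpart of that decomposition for a general diffusion and a deterministic horizon, with a different proof.

The paper is arranged as follows. Section \ref{sec:prel} establishes the rearrangement property. Section \ref{sec:field} extracts a Gaussian field of residuals from the sample. In Section \ref{sec:test} we construct the test process, find its distribution and compare it with the classical one. Section \ref{sec:alt} treats the alternative hypothesis, and Section \ref{sec:conf} the confidence set. The finite-sample results of these two sections are general, while consistency and the size of the confidence set are proved for the ergodic CIR model. Auxiliary lemmata are collected in Section \ref{sec:details}.

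\subsection{Notations}

We write $x\wedge y:=\min(x,y)$ and $x^+:=\max(x,0)$. The Euclidean norm is $\|\cdot\|$, the $L^2$ norm of a function on the plane is $\|\cdot\|_2$, and $|\cT|$ is the Lebesgue measure of a set $\cT$. Quadratic variation is denoted by $\langle\cdot\rangle$ and convergence in probability by $\stoch$. The constant $C$ may change from line to line. We will use the exponential inequality
\begin{equation}\label{eq:expineq}
\PP\Bigl(\sup_{t\leq T}|M_t|>y,\ \langle M\rangle_T\leq v\Bigr)\leq2\ee^{-y^2/(2v)}
\end{equation}
for continuous local martingales with $M_0=0$. For this and the other standard facts of stochastic calculus we refer to \citet{RY}.

\section{Preliminaries}\label{sec:prel}

By a \emph{diffusion} we mean a time-homogeneous strong Markov process on an interval $E$, with continuous paths and infinite lifetime, that satisfies the equation in $\Hn$ from every starting point. The coefficients are Borel functions, and we require that, almost surely, $\gamma(X_t)\neq0$ for almost every $t$. The initial distribution is arbitrary. The solution of \eqref{eq:CIR} is a diffusion on $[0,\infty)$ for all $a>0$ and $b\in\RR$. Quotients by $\gamma^2$ are set to zero where $\gamma$ vanishes. In Sections \ref{sec:prel}--\ref{sec:test} we work under $\Hn$.

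Let $L_t^x$ be the semimartingale local time of $X$. The measures $\dd t$ and $\dd\langle X\rangle_t$ are equivalent, so $X$ spends zero time at each level. Hence $L$ has a jointly continuous version \citep[Theorem VI.1.7]{RY}. The extended occupation formula \citep[Exercise VI.1.15]{RY} gives
\begin{equation}\label{eq:occ}
\int_s^tf\bigl(X_r,L_r^{X_r}\bigr)\,\dd\langle X\rangle_r=\int_\RR\int_{L_s^x}^{L_t^x}f(x,l)\,\dd l\,\dd x
\end{equation}
for Borel functions $f\geq0$. We put
\[
D:=\{(x,l):0<l<L_T^x\},\qquad \cS:=\sigma\bigl(X_0,X_T,(L_T^x)_{x\in\RR}\bigr).
\]
All $\sigma$-fields are completed.

For $\vare>0$ we call the points of $\vare\ZZ$ \emph{sites}. Sums over $x$ will always run over the sites visited by time $T$. Let
\[
S_0:=\inf\{t\geq0:X_t\in\vare\ZZ\},\qquad S_{k+1}:=\inf\{t>S_k:|X_t-X_{S_k}|=\vare\}.
\]
If $S_k\leq T$, the path on $[S_k,S_{k+1}\wedge T]$ is called a \emph{piece from} the site $X_{S_k}$. Let $N_x(t)$ be the number of pieces from $x$ begun by time $t$. All pieces from $x$ except the last one are called \emph{free}, and their number is $m_x:=(N_x(T)-1)^+$. The increment of the $j$th free piece from $x$ is $\vare\xi_{x,j}$, where $\xi_{x,j}=\pm1$. Let $\oxi_x$ be the mean of these $m_x$ signs, with $\oxi_x:=0$ if $m_x=0$.

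The first proposition is a version of L\'evy's downcrossing theorem.

\begin{Pro}\label{pro:cross}
As $\vare\to0$,
\[
\max_{x\in\vare\ZZ}\,\sup_{t\leq T}|\vare N_x(t)-L_t^x|\stoch0,\qquad \max_{x\in\vare\ZZ}\vare m_x|\oxi_x|\stoch0.
\]
\end{Pro}

\proofstart
Let $J^x:=\sum_k\bone\{X_{S_k}=x\}\bone_{(S_k,S_{k+1}]}$. The measure $\dd L_s^x$ is carried by $\{J^x=1\}$, so Tanaka's formula gives
\[
\int_0^tJ_s^x\,\dd|X_s-x|=\int_0^tJ_s^x\operatorname{sgn}(X_s-x)\,\dd X_s+L_t^x.
\]
The left side is within $\vare$ of $\vare N_x(t)$. Similarly, $\int_0^TJ^x\,\dd X$ is within $\vare$ of $\vare m_x\oxi_x$. It therefore suffices to bound, uniformly in $x$ and $t$, integrals $\int_0^tH^x\,\dd X$ with predictable integrands satisfying $|H_s^x|\leq\bone\{|X_s-x|\leq\vare\}$.

Their drift parts tend to zero uniformly, because the image of $|\beta(X_s)|\,\dd s$ on $[0,T]$ under $X$ is a finite measure without atoms. On the event where $|X|\leq K$ on $[0,T]$ and $\sup_xL_T^x\leq K$, each martingale part has quadratic variation at most $2K\vare$, and at most $2K/\vare+1$ sites are visited. We apply \eqref{eq:expineq} and a union bound, and then let $K\to\infty$.
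\proofend

A \emph{rearrangement} permutes the free pieces from each site and rebuilds the path. The stretch on $[0,S_0]$ is kept, and at the $j$th arrival at $x$ we attach the piece that now stands in the $j$th place of the list of $x$. Let $\cG_\vare$ be the $\sigma$-field of events invariant under all rearrangements.

\begin{Pro}\label{pro:perm}
Rearrangements are well defined and preserve the law of $(X_t)_{t\in[0,T]}$. We have $\cS\subset\cG_\vare$. Given $\cG_\vare$, the sequences $(\xi_{x,j})_{j\leq m_x}$ are independent for different $x$, and each is in uniformly random order.
\end{Pro}

\proofstart
There is nothing to prove on $\{S_0>T\}$. Otherwise let $x_0,\ldots,x_n$ be the successive sites $X_{S_k}$ with $S_k\leq T$. The length of the list of $x$ equals the number of arrivals at $x$ in the original path, so the rebuilt path never arrives at an exhausted list. It therefore stops only when it uses the final piece, which is the last one in the list of $x_n$.

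If a list is exhausted, then all pieces leading to its site have been used. The last piece from a site $x\neq x_n$ leads to the neighbor of $x$ in the direction of $x_n$. By induction on $|x-x_n|$, all lists are exhausted. Thus the new path consists of the same pieces as the old one. In particular it has the same duration, endpoints and occupation measure. Since $L_T^x\,\dd x$ is $\gamma(x)^2$ times the occupation measure, $\cS\subset\cG_\vare$.

By the strong Markov property, the joint law of the initial stretch $e$ and the pieces $e_0,\ldots,e_n$, restricted to a given sequence $x_0,\ldots,x_n$, has the form
\[
\nu_{x_0}(\dd e)\,K_{x_0,x_1}(\dd e_0)\cdots K_{x_{n-1},x_n}(\dd e_{n-1})\,\bone\{r\geq0\}\,K^*_{x_n}(r,\dd e_n).
\]
Here $K_{x,y}$ is the law of a completed piece from $x$, restricted to pieces ending at $y$. The number $r$ is $T$ minus the total duration of $e,e_0,\ldots,e_{n-1}$. The kernel $K^*_x(r,\cdot)$ is the law of a path of duration $r$ from $x$, restricted to paths that reach no other site. A rearrangement permutes the middle factors and leaves $x_0$, $x_n$ and $r$ unchanged. Hence, for each fixed value of $(m_x)$, the product of the symmetric groups on $m_x$ elements acts by measure-preserving maps. Conditional expectation given $\cG_\vare$ is the average over this group, which proves the last statement.
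\proofend

For an array $c=(c_{x,j})$ we define
\[
R^\vare(c):=\vare\sum_x\sum_{j=1}^{m_x}c_{x,j}(\xi_{x,j}-\oxi_x),\qquad
\|c\|_\vare^2:=\vare^2\sum_x\sum_{j=1}^{m_x}c_{x,j}^2.
\]

\begin{Cor}
If $c$ is $\cG_\vare$-measurable, then $\EE(R^\vare(c)\mid\cG_\vare)=0$ and
\begin{align}
\var(R^\vare(c)\mid\cG_\vare)&=\vare^2\sum_{x:\,m_x\geq2}\frac{m_x(1-\oxi_x^2)}{m_x-1}
\biggl[\sum_{j=1}^{m_x}c_{x,j}^2-\frac1{m_x}\Bigl(\sum_{j=1}^{m_x}c_{x,j}\Bigr)^2\biggr],\label{eq:var}\\
\EE\bigl(\ee^{\lambda R^\vare(c)}\mid\cG_\vare\bigr)&\leq\exp\bigl(\lambda^2\|c\|_\vare^2\bigr),\qquad\lambda\in\RR.\label{eq:mgf}
\end{align}
In particular, $\EE(R^\vare(c)^4\mid\cG_\vare)\leq C\|c\|_\vare^4$.
\end{Cor}

\proofstart
The mean and the variance are those of sampling without replacement. The terms of a uniformly permuted sequence are negatively associated \citep{JP}. So the expectation of a product of positive functions of distinct terms, all increasing or all decreasing, is at most the product of the expectations. If the entries of $c$ have one sign, Hoeffding's lemma then gives the bound $\exp(\lambda^2\|c\|_\vare^2/2)$. In general we split $c$ into its positive and negative parts and use the Cauchy--Schwarz inequality.
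\proofend

\section{Construction of the residual field}\label{sec:field}

A random function $f(x,l)$ on $E\times[0,\infty)$ will be called \emph{admissible} if it is jointly measurable with respect to $\cS$ and the Borel sets and, almost surely, it is bounded on $X([0,T])\times[0,\infty)$ and continuous at almost every point. We write $R^\vare(f)$ for $R^\vare(c)$ with $c_{x,j}=f(x,\vare j)$, and we set
\[
f^\circ(x,l):=\biggl(f(x,l)-\frac1{L_T^x}\int_0^{L_T^x}f(x,k)\,\dd k\biggr)\bone_D(x,l).
\]
A \emph{contrast} is a deterministic smooth function $g$, compactly supported in $\RR\times(0,\infty)$, such that $\int g(x,l)\,\dd l=0$ for all $x$. If $\supp g\subset D$, then $\iint_Dg\beta\gamma^{-2}=0$. On this event \eqref{eq:occ} therefore gives
\begin{equation}\label{eq:Y}
Y(g):=\int_0^Tg\bigl(X_t,L_t^{X_t}\bigr)\,\dd X_t=\int_0^Tg\bigl(X_t,L_t^{X_t}\bigr)\gamma(X_t)\,\dd W_t.
\end{equation}
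So a contrast removes any time-homogeneous drift. Which contrasts are usable depends on the whole sample, through $D$. The next theorem shows that choosing them in this way does not disturb their normality.

\begin{Thm}\label{thm:field}
Let $X$ be a diffusion and $T>0$. For every admissible $f$, the variables $R^\vare(f)$ converge in probability, as $\vare\to0$, to a limit $R(f)$. Given $\cS$, the variables $R(f)$ are jointly normal with mean zero and
\[
\EE\bigl(R(f_1)R(f_2)\mid\cS\bigr)=\iint f_1^\circ f_2^\circ\,\dd l\,\dd x.
\]
For a contrast $g$ we have $R(g)=Y(g)$ on the event $\{\supp g\subset D\}$.
\end{Thm}

\proofstart
\emph{Step 1: the conditional distribution.} We first show that
\begin{equation}\label{eq:varlim}
\var(R^\vare(f)\mid\cG_\vare)\stoch\|f^\circ\|_2^2.
\end{equation}
By passing to subsequences we may assume that the convergences in Proposition \ref{pro:cross} hold almost surely. Write \eqref{eq:var} as $\int v_\vare(y)\,\dd y$, where, for $x=\vare\lfloor y/\vare\rfloor$,
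\[
v_\vare(y):=\frac{m_x(1-\oxi_x^2)}{m_x-1}\biggl[\vare\sum_{j=1}^{m_x}f(x,\vare j)^2-\frac1{\vare m_x}\Bigl(\vare\sum_{j=1}^{m_x}f(x,\vare j)\Bigr)^2\biggr]
\]
if $m_x\geq2$, and $v_\vare(y):=0$ otherwise. We have $0\leq v_\vare(y)\leq2\vare m_x\sup f^2$, the supremum being over $X([0,T])\times[0,\infty)$. So these functions are uniformly bounded, vanish outside a bounded set, and tend to zero where $L_T^y=0$.

Where $L_T^y>0$ we have $\vare m_x\to L_T^y$ and $\oxi_x\to0$. For almost every such $y$, the function $f$ is continuous at $(y,l)$ for almost every $l$. The Riemann sums then converge, and $v_\vare(y)\to\int f^\circ(y,l)^2\,\dd l$. Dominated convergence gives \eqref{eq:varlim}.

Given $\cG_\vare$, the contributions of the sites to $R^\vare(f)$ are independent and centered. The sum of their fourth moments is at most $C\sum_x(\vare^2m_x\sup f^2)^2$, which is of order $\vare$. By Lyapunov's theorem,
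\begin{equation}\label{eq:cf}
\EE\bigl(\ee^{\mathrm{i}R^\vare(f)}\mid\cG_\vare\bigr)\stoch\exp\bigl(-\|f^\circ\|_2^2/2\bigr).
\end{equation}

\emph{Step 2: contrasts.} Let $g$ be a contrast. Let $H^\vare$ be the predictable step process that equals $g(x,\vare j)$ during the $j$th piece from $x$ and vanishes before $S_0$. It is bounded. By Proposition \ref{pro:cross} and the continuity of $L$, it converges to $g(X_t,L_t^{X_t})$ uniformly on $[0,T]$, in probability. Hence $\int_0^TH^\vare\,\dd X\stoch Y(g)$.

We now restrict attention to the event $\{\supp g\subset D\}$. There $L_T^x-l$ is bounded away from zero on $\supp g$. So, apart from an event whose probability tends to zero, $g(x,\vare j)=0$ for all $x$ and all $j>m_x$, and then
\[
R^\vare(g)=\int_0^TH^\vare\,\dd X-\vare\sum_x\oxi_x\sum_{j\geq1}g(x,\vare j).
\]
The inner sums are bounded uniformly in $x$ and $\vare$, since $g$ is Lipschitz and integrates to zero in $l$. They vanish unless $x$ lies in the projection of $\supp g$. On this compact set $L_T^x$ is bounded away from zero, so $\oxi_x\to0$ uniformly there, in probability. Thus $R^\vare(g)\stoch Y(g)$ on $\{\supp g\subset D\}$.

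\emph{Step 3: convergence in probability.} Let $\delta>0$, and enumerate the countable family $\cC$ of contrasts given by Lemma \ref{lem:dense}. Let $g$ be its first member with $\supp g\subset D$ and $\|f^\circ-g\|_2<\delta$. This random contrast is $\cS$-measurable and takes countably many values. By Step 2, $R^\vare(g)$ converges in probability. The function $f-g$ is admissible and $(f-g)^\circ=f^\circ-g$. By \eqref{eq:varlim} and the conditional Chebyshev inequality,
\[
\limsup_{\vare\to0}\PP\bigl(|R^\vare(f)-R^\vare(g)|>\sqrt\delta\bigr)\leq\delta.
\]
Since $\delta$ is arbitrary, $R^\vare(f)$ is Cauchy in probability.

Finally, we condition \eqref{eq:cf} on $\cS\subset\cG_\vare$ and obtain $\EE(\ee^{\mathrm{i}R(f)}\mid\cS)=\exp(-\|f^\circ\|_2^2/2)$. Joint normality follows from the linearity of $R$.
\proofend

\begin{Rem}
Let $g_n$ be the contrast chosen in Step 3 for $\delta=2^{-n}$. The conditional variance of $R(f)-Y(g_n)$ is less than $4^{-n}$, so $Y(g_n)\to R(f)$ almost surely. Given $f$, the choice of $g_n$ involves only $L_T$. Hence $R(f)$ is observable in the same sense as an It\^o integral with respect to $X$, without knowledge of $\beta$ or $\gamma$.
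\end{Rem}

\section{Construction of the test process}\label{sec:test}

Let $\bh:E\to\RR^d$ be a continuous weight function whose components are linearly independent on every open subinterval of $E$. For the CIR model a natural choice is $\bh(x)=(1,-x)^\top$. At each site we form the linearly interpolated CUSUM of the signs, and we add up these processes:
\[
\bZ^\vare(u):=\vare\sum_x\bh(x)\sum_{j=1}^{m_x}w_{x,j}(u)(\xi_{x,j}-\oxi_x),\qquad w_{x,j}(u):=(um_x-j+1)^+\wedge1,
\]
for $u\in[0,1]$. By Proposition \ref{pro:cross} and \eqref{eq:occ},
\[
\bI^\vare:=\vare^2\sum_xm_x\bh(x)\bh(x)^\top\stoch\bI_T:=\int\bh(x)\bh(x)^\top L_T^x\,\dd x=\int_0^T\bh(X_t)\bh(X_t)^\top\dd\langle X\rangle_t.
\]
The limit is positive definite, because $L_T$ is positive on some interval. We put
\[
\bB^\vare(u):=(\bI^\vare)^{-1/2}\bZ^\vare(u),\qquad u\in[0,1],
\]
with $\bB^\vare:=0$ if $\bI^\vare$ is singular. This process is computed from the sequence of visited sites, and it involves no estimate of the coefficients.

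\begin{Thm}\label{thm:exact}
Let $X$ be any diffusion and let $T>0$. As $\vare\to0$, the process $\bB^\vare$ converges uniformly on $[0,1]$, in probability, to a process $\bB_T$. This process is a standard $d$-dimensional Brownian bridge, independent of $\cS$. The same holds if $\bh$ is random and $\cS$-measurable.
\end{Thm}

\proofstart
The components of $\boldsymbol f_u(x,l):=\bh(x)\bone\{l\leq uL_T^x\}$ are admissible. The arrays $\boldsymbol f_u(x,\vare j)$ and $\bh(x)w_{x,j}(u)$ differ for at most $|m_x-L_T^x/\vare|+2$ indices $j$ at the site $x$. So the $\|\cdot\|_\vare$-norm of each component of their difference tends to zero in probability. By \eqref{eq:mgf} and Theorem \ref{thm:field},
\[
\bZ^\vare(u)\stoch\bZ_T(u):=R(\boldsymbol f_u),\qquad u\in[0,1].
\]
We have $\boldsymbol f_u^\circ=\bh(x)(\bone\{l\leq uL_T^x\}-u)$ on $D$. Given $\cS$, the process $\bZ_T$ is therefore centered Gaussian, and
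\[
\EE\bigl(\bZ_T(u)\bZ_T(v)^\top\mid\cS\bigr)=(u\wedge v-uv)\,\bI_T.
\]
As $\bI_T$ is $\cS$-measurable, the conditional law of $\bB_T:=\bI_T^{-1/2}\bZ_T$ is that of a standard Brownian bridge.

It remains to prove uniformity. Since $\sum_j(w_{x,j}(u)-w_{x,j}(v))^2\leq m_x|u-v|$,
\[
\EE\bigl(\|\bZ^\vare(u)-\bZ^\vare(v)\|^4\mid\cG_\vare\bigr)\leq C(\operatorname{tr}\bI^\vare)^2|u-v|^2.
\]
By Kolmogorov's criterion, the H\"older norms of order $1/8$ of $\bZ^\vare$ are bounded in probability as $\vare\to0$. Together with pointwise convergence, this gives uniform convergence in probability to a continuous version of $\bZ_T$.
\proofend

\subsection{Testing procedures}

Let $\alpha\in(0,1)$. By Theorem \ref{thm:exact}, each of the following tests rejects with probability exactly $\alpha$ under $\Hn$, for every $T$.

\smallskip
\noindent{\bf Test 1 (one-sided):} to detect a decrease of the drift, take $d=1$ and a positive weight. Reject $\Hn$ if $\sup_u\bB_T(u)>\sqrt{\frac12\log(1/\alpha)}$. For an increase, use $-\bB_T$.

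\smallskip
\noindent{\bf Test 2 (two-sided):} reject $\Hn$ if $\sup_u\|\bB_T(u)\|$ exceeds the $(1-\alpha)$-quantile of the same functional of a Brownian bridge. Its distribution was found by \citet{Kiefer}.

\smallskip
The least squares and maximum likelihood estimators of $(a,b)$ are $\cS$-measurable, so they may be used in choosing $\bh$. One can also avoid choosing a weight. Let $y_s$ be the $s$-quantile of the density $L_T^x/\langle X\rangle_T$. By Theorem \ref{thm:field}, the field
\[
\langle X\rangle_T^{-1/2}R\bigl(\bone\{x\leq y_s,\ l\leq uL_T^x\}\bigr),\qquad s,u\in[0,1],
\]
is exactly a Kiefer process, with covariance $(s\wedge s')(u\wedge u'-uu')$.

In practice one computes $\bB^\vare$ for a small $\vare$. At a fixed $\vare$, Proposition \ref{pro:perm} still yields a test of level at most $\alpha$, whose critical value is obtained by permuting the signs at each site.

\subsection{Comparison with the classical test process}

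Let $\bh$ be deterministic, and let $\bM_t:=\int_0^t\bh(X_s)\gamma(X_s)\,\dd W_s$. We will use the following ergodicity condition.
\begin{itemize}
\item[(E)] There is a positive continuous function $q$ on the interior of $E$ such that, almost surely as $t\to\infty$, $L_t^x/t\to q(x)$ locally uniformly and $t^{-1}\operatorname{tr}\bI_t\to\int\|\bh\|^2q\,\dd x<\infty$.
\end{itemize}
For the CIR process with $b>0$ and stationary density $\pi$, Lemma \ref{lem:erg} and the ergodic theorem give (E) with $q(x)=\sigma^2x\pi(x)$, whenever $\int\|\bh\|^2q\,\dd x$ is finite.

\begin{Thm}\label{thm:equiv}
Under condition {\rm(E)},
\[
\sup_{u\in[0,1]}\bigl\|\bB_T(u)-\bI_T^{-1/2}(\bM_{uT}-u\bM_T)\bigr\|\stoch0\qquad\text{as }T\to\infty.
\]
\end{Thm}

\proofstart
By Scheff\'e's lemma,
\begin{equation}\label{eq:scheffe}
\int\|\bh(x)\|^2\,|L_t^x/t-q(x)|\,\dd x\to0\qquad\text{a.s.}
\end{equation}
Hence $\bI_T/T$ has a positive definite limit. The processes $(T^{-1/2}\bM_{uT})_{u\in[0,1]}$ are tight by the martingale central limit theorem, and $\bB_T$ has a fixed law. It is thus enough to consider a fixed $u\in(0,1)$ and a single component $h$ of $\bh$, and to prove that the corresponding components satisfy
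\begin{equation}\label{eq:goal}
T^{-1/2}\bigl(Z_T(u)-M_{uT}+uM_T\bigr)\stoch0.
\end{equation}

Let $D_\infty:=\{(x,l):0<l<q(x)\}$ and $k(x,l):=h(x)(\bone\{l\leq uq(x)\}-u)\bone_{D_\infty}(x,l)$. Given $\delta>0$, Lemma \ref{lem:dense} provides a contrast $g$ supported in $D_\infty$ with $\|k-g\|_2<\delta$. Put $g_T(x,l):=g(x,l/T)$. By (E), $\supp g_T\subset D$ with probability tending to one, and we work on this $\cS$-measurable event.

By Theorem \ref{thm:field}, $T^{-1/2}(Z_T(u)-Y(g_T))$ is conditionally centered normal with variance
\[
\iint_{l>0}\Bigl(h(x)\bigl(\bone\{l\leq uL_T^x/T\}-u\bone\{l\leq L_T^x/T\}\bigr)-g(x,l)\Bigr)^2\dd l\,\dd x.
\]
By \eqref{eq:Y}, $T^{-1/2}(M_{uT}-uM_T-Y(g_T))$ equals an It\^o integral with respect to $W$. By \eqref{eq:occ}, its quadratic variation is the same double integral with $uL_T^x$ replaced by $L_{uT}^x$. Both double integrals converge to $\|k-g\|_2^2<\delta^2$, by \eqref{eq:scheffe}. The normal tail bound and \eqref{eq:expineq} now give \eqref{eq:goal}, since $\delta$ is arbitrary.
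\proofend

\begin{Rem}
Consider \eqref{eq:CIR} with $b>0$ and $\bh(x)=(1,-x)^\top$. The proof of Theorem 4.1 in \citet{PS} shows that their test process also differs from $\bI_T^{-1/2}(\bM_{uT}-u\bM_T)$ by a term that tends to zero uniformly, in probability. So its uniform distance from $\bB_T$ tends to zero under $\Hn$, and hence under absolutely continuous contiguous alternatives. The corresponding tests have the same local power.

If $2a>\sigma^2$ and $X_0>0$, we may instead take $E=(0,\infty)$ and $\bh(x)=\sigma^{-2}(1/x,-1)^\top$. Then $\bM$ is the likelihood score, and the score at the maximum likelihood estimator is $\bM_{uT}-\bI_{uT}\bI_T^{-1}\bM_T$. Since $\bI_{uT}\bI_T^{-1}$ tends to $u$ times the identity uniformly in $u$, the same conclusion holds for the efficient score test.
\end{Rem}

\section{Behavior under the alternative and consistency}\label{sec:alt}

Under $\Ha$ the law of the sample need not be absolutely continuous with respect to a law in $\Hn$. We therefore state our results for $\bZ^\vare$ and $\bB^\vare$, letting $\vare\to0$ with $T$ fixed. When absolute continuity does hold, $\bB^\vare\to\bB_T$ under $\Ha$ as well, and the conclusions pass to $\bB_T$. In the CIR model this is the case if $a'=a''$ or if $a'\wedge a''\geq\sigma^2/2$.

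Let $L'(x):=L_\tau^x$ and $L''(x):=L_T^x-L_\tau^x$ be the local times of the two segments, and let $J:=X([0,\tau])\cap X([\tau,T])$. We need the following property of the bridges of the first segment.
\begin{itemize}
\item[(B)] In its natural filtration enlarged by $X_\tau$, the process $(X_t)_{t\in[0,\tau]}$ is a semimartingale with drift $(\beta'(X_t)+\zeta_t)\,\dd t$, where $\int_0^\tau|\zeta_t|\,\dd t<\infty$ almost surely.
\end{itemize}
By Lemma \ref{lem:bridge}, the CIR process satisfies (B) for all $a>0$ and $b\in\RR$. For a scalar weight $h$ we write $Z^\vare$, $I^\vare$ and $I_T$ without boldface.

\begin{Thm}\label{thm:alt}
Assume $\Ha$ and {\rm(B)}. Let $h:E\to\RR$ be deterministic and continuous, let $u\in(0,1)$, and put
\begin{align*}
\mu(u)&:=\int h(x)\,\frac{\beta'(x)-\beta''(x)}{\gamma(x)^2}\,\bigl((1-u)L'(x)\wedge uL''(x)\bigr)\,\dd x,\\
A&:=3\int_J|h(x)|\,\dd x+\int_0^\tau|h(X_t)\zeta_t|\,\dd t.
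\end{align*}
Then, for all $y,v>0$,
\[
\limsup_{\vare\to0}\PP\bigl(|Z^\vare(u)-\mu(u)|>A+3y,\ u(1-u)I_T<v\bigr)\leq6\exp\Bigl(-\frac{y^2}{16v}\Bigr).
\]
\end{Thm}

\begin{Rem}
No ergodicity is assumed here. The signal $\mu(u)$ comes only from levels visited both before and after the change. This reflects the generality of $\Hn$: a difference between the drifts at different levels is compatible with time homogeneity.
\end{Rem}

\proofstart
We apply the construction of Section \ref{sec:prel} to each segment, and mark the resulting objects with one or two primes. The sequence of sites of the whole path is the concatenation of those of the segments, except that the site at the junction may be shared. Consequently, the first $m_x'$ signs at $x$ are the $\xi'_{x,j}$ and the last $m_x''$ signs are the $\xi''_{x,j}$. There is at most one sign between them, and none unless $x\in J$.

\emph{Step 1: a decomposition.} Since $\sum_jw_{x,j}(u)=um_x$, we have
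\[
Z^\vare(u)=\vare\sum_x\sum_{j=1}^{m_x}e_{x,j}\xi_{x,j},\qquad e_{x,j}:=h(x)(w_{x,j}(u)-u),\qquad\|e\|_\vare^2\leq u(1-u)I^\vare.
\]
Let $e'$ and $e''$ consist of the first $m_x'$ and the last $m_x''$ entries at each site. Then
\[
\sum_je'_{x,j}=h(x)\bigl((1-u)m_x'\wedge u(m_x-m_x')\bigr),\quad
\sum_je''_{x,j}=-h(x)\bigl((1-u)(m_x-m_x'')\wedge um_x''\bigr).
\]
Put $F_x:=(1-u)m_x'\wedge um_x''$, and write $R'$ and $R''$ for the versions of $R^\vare$ on the two segments. It follows that, up to an error of at most $2\vare\sum_{x\in J}|h(x)|$,
\begin{equation}\label{eq:dec1}
Z^\vare(u)=R'(e')+R''(e'')+\vare\sum_xh(x)F_x(\oxi_x'-\oxi_x'').
\end{equation}

To turn the last sum into stochastic integrals, we define, for all $j\geq1$,
\begin{align*}
c'_{x,j}&:=h(x)\Bigl[\bigl((1-u)j\wedge um_x''\bigr)-\bigl((1-u)(j-1)\wedge um_x''\bigr)\Bigr],\\
c''_{x,j}&:=h(x)\Bigl[\bigl((1-u)m_x'\wedge uj\bigr)-\bigl((1-u)m_x'\wedge u(j-1)\bigr)\Bigr].
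\end{align*}
The array $c'$ depends only on the second segment, and $c''$ only on the first. Their entries have the sign of $h(x)$, and
\[
|c'_{x,j}|\leq(1-u)|h(x)|,\qquad|c''_{x,j}|\leq u|h(x)|,\qquad
\sum_{j\leq m_x'}c'_{x,j}=\sum_{j\leq m_x''}c''_{x,j}=h(x)F_x.
\]
In particular, $\vare\sum_xh(x)F_x\oxi_x'=\vare\sum_x\sum_{j\leq m_x'}c'_{x,j}\xi'_{x,j}-R'(c')$, and likewise for the second segment.

Let $H'$ equal $c'_{x,j}$ during the $j$th piece from $x$ of the first segment, and zero before its first piece. Define $H''$ from $c''$ in the same way. The pieces that are not free contribute at most $\vare\sum_{x\in J}|h(x)|$ in total to the integrals of $H'$ and $H''$. So \eqref{eq:dec1} becomes
\begin{equation}\label{eq:dec2}
Z^\vare(u)=\bigl[R'(e'-c')+R''(e''+c'')\bigr]+\int_0^\tau H'\,\dd X-\int_\tau^TH''\,\dd X+r_\vare,
\end{equation}
where $|r_\vare|\leq3\vare\sum_{x\in J}|h(x)|\to3\int_J|h|\,\dd x$.

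\emph{Step 2: the term in brackets.} A rearrangement of the first segment does not alter $X_\tau$. So the two segments can be rearranged separately without changing their joint law. Given the $\sigma$-field of events invariant under both kinds of rearrangement, the signs of the two segments are in independent uniform orders, and \eqref{eq:mgf} applies to each segment. As $F_x\leq u(1-u)m_x$,
\[
\|c'\|_\vare^2+\|c''\|_\vare^2\leq\vare^2\sum_xh(x)^2F_x\leq u(1-u)I^\vare.
\]
Therefore $\|e'-c'\|_\vare^2+\|e''+c''\|_\vare^2\leq4u(1-u)I^\vare$. By Chernoff's bound, the probability that $u(1-u)I^\vare<v$ while the term in brackets exceeds $y$ in absolute value is at most $2\ee^{-y^2/(16v)}$. Moreover, $I^\vare\stoch I_T$, by Proposition \ref{pro:cross} for the two segments.

\emph{Step 3: the integrals.} The process $H''$ is predictable in the natural filtration. The process $H'$ is predictable in the natural filtration enlarged by the whole second segment. Since the segments are independent given $X_\tau$, the decomposition in (B) holds in this larger filtration too.

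Along subsequences on which Proposition \ref{pro:cross} holds almost surely for both segments,
\begin{align*}
H_t'&\to(1-u)h(X_t)\bone\bigl\{(1-u)L_t^{X_t}<uL''(X_t)\bigr\},&&t<\tau,\\
H_t''&\to uh(X_t)\bone\bigl\{u(L_t^{X_t}-L_\tau^{X_t})<(1-u)L'(X_t)\bigr\},&&t>\tau,
\end{align*}
boundedly and for almost every $t$. Indeed, the times at which the two sides of either inequality are equal form a null set, by \eqref{eq:occ}. Using \eqref{eq:occ} again, we get
\[
\int_0^\tau H_t'\beta'(X_t)\,\dd t-\int_\tau^TH_t''\beta''(X_t)\,\dd t\stoch\mu(u).
\]
The remaining drift term $\int_0^\tau H_t'\zeta_t\,\dd t$ has a limit whose absolute value is at most $\int_0^\tau|h(X_t)\zeta_t|\,\dd t$. The sum of the quadratic variations of the two martingale parts converges to
\[
\int h(x)^2\bigl((1-u)L'(x)\wedge uL''(x)\bigr)\,\dd x\leq u(1-u)I_T.
\]
We apply \eqref{eq:expineq} to each martingale part in its own filtration. The probability that it exceeds $y/2$ in absolute value while $u(1-u)I_T<v$ has upper limit at most $2\ee^{-y^2/(8v)}$. Inserting these estimates in \eqref{eq:dec2} proves the theorem, with the third $y$ absorbing the terms that tend to zero in probability.
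\proofend

We now specialize to the ergodic CIR model. Let $\bB^\vare_{s,t}$ denote the process $\bB^\vare$ computed from the sample on $[s,t]$. We treat all such intervals at once, because the next section needs them.

\begin{Thm}\label{thm:cons}
Let the parameters of \eqref{eq:CIR} change from $(a',b')$ to $(a'',b'')\neq(a',b')$ at $\tau=\rho T$. Assume that all four parameters are positive, and that they, $\rho\in(0,1)$ and the law of $X_0$ do not depend on $T$. Let $\bh(x)=(1,-x)^\top$. For $0\leq s<\tau<t\leq T$ put
\[
\ell:=t-s,\qquad u:=(\tau-s)/\ell,\qquad w:=\ell u(1-u).
\]
There is a $c>0$ with the following property. For every $\eta>0$ there are a number $K$ and events $G_T$, with $\PP(G_T)\geq1-\eta$ for all large $T$, such that
\begin{equation}\label{eq:cons}
\limsup_{\vare\to0}\PP\bigl(\{\sqrt\ell\,\|\bB^\vare_{s,t}(u)\|\leq cw\}\cap G_T\bigr)\leq6\ee^{-cw}\qquad\text{whenever }w\geq K.
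\end{equation}
In particular, Test 2 is consistent: for every $z>0$,
\[
\lim_{T\to\infty}\liminf_{\vare\to0}\PP\Bigl(\sup_{v\in[0,1]}\|\bB^\vare(v)\|>z\Bigr)=1.
\]
\end{Thm}

\proofstart
Let $\bdelta:=(a'-a'',b'-b'')^\top$ and $g:=\bdelta^\top\bh=\beta'-\beta''$. Take $G_T$, $c_0$, $C_0$ and $K_0$ from Lemma \ref{lem:windows}. We apply Theorem \ref{thm:alt} on $[s,t]$ with the weight $g$.

The two segments have lengths $u\ell$ and $(1-u)\ell$, and the smaller of these lies in $[w,2w]$. Suppose that $w\geq\max(K_0,1)$ and that $G_T$ occurs. Then $(1-u)L'\wedge uL''\geq c_0w$ on $[1,2]$. The integrand of $\mu(u)$ is nonnegative, so
\[
\mu(u)\geq c_1w,\qquad c_1:=c_0\int_1^2\frac{g(x)^2}{\sigma^2x}\,\dd x>0.
\]
The information $I:=\int_s^tg(X)^2\,\dd\langle X\rangle$ is at most $C_0\ell$, so $u(1-u)I\leq C_0w$. Finally, $J\subset[0,(2w)^{1/4}]$, which gives $A\leq C\sqrt w+K_0$. This is at most $c_1w/4$ when $w$ is large enough.

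Take $y=c_1w/12$ and $v=2C_0w$. Theorem \ref{thm:alt} shows that $\bdelta^\top\bZ^\vare_{s,t}(u)\geq c_1w/2$ on $G_T$, except on an event whose probability has upper limit at most $6\ee^{-c_2w}$, where $c_2>0$ depends only on $c_1$ and $C_0$. When $\bI^\vare_{s,t}$ is invertible, which has probability tending to one,
\[
|\bdelta^\top\bZ^\vare_{s,t}(u)|\leq(\bdelta^\top\bI^\vare_{s,t}\bdelta)^{1/2}\,\|\bB^\vare_{s,t}(u)\|.
\]
As $\bdelta^\top\bI^\vare_{s,t}\bdelta\stoch I$, we obtain \eqref{eq:cons} with $c:=\min(c_2,c_1/(4\sqrt{C_0}))$. For the last statement, take $[s,t]=[0,T]$, so that $w=\rho(1-\rho)T$.
\proofend

\section{A confidence set for the change point}\label{sec:conf}

Following the principle used by \citet{DR} for exchangeable data, we retain a candidate $t$ if homogeneity is rejected neither on $[0,t]$ nor on $[t,T]$. A wrong candidate close to $\tau$ leaves the change near an end of one of these intervals, so we give the ends more weight. Let $\bh$ be deterministic and, with $\ell=t-s$, put
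\[
V^\vare(s,t):=\sup_{u\in[0,1]}\frac{\sqrt\ell\,\|\bB^\vare_{s,t}(u)\|}{(1+\ell u(1-u))^{3/4}}.
\]
Let $z(\ell)$ be the $\sqrt{1-\alpha}$-quantile of the same functional of a standard $d$-dimensional Brownian bridge. The confidence set is
\[
\cT^\vare:=\bigl\{t\in(0,T):V^\vare(0,t)\leq z(t),\ V^\vare(t,T)\leq z(T-t)\bigr\}.
\]

\begin{Thm}\label{thm:conf}
{\rm(i)} Under $\Ha$, for arbitrary diffusions and all $0<\tau<T$,
\[
\lim_{\vare\to0}\PP(\tau\in\cT^\vare)=1-\alpha.
\]
{\rm(ii)} Under the assumptions of Theorem \ref{thm:cons}, for every $\delta>0$,
\[
\lim_{K\to\infty}\limsup_{T\to\infty}\limsup_{\vare\to0}\PP\bigl(|\cT^\vare\setminus[\tau-K,\tau+K]|>\delta\bigr)=0.
\]
In particular, the Lebesgue measure of the confidence set is bounded in probability.
\end{Thm}

\proofstart
(i) By Theorem \ref{thm:exact}, $\bB^\vare_{0,\tau}$ and $\bB^\vare_{\tau,T}$ converge to standard Brownian bridges. The second one is a function of the second segment and is independent of $X_\tau$. By the Markov property it is independent of the first one. A weighted supremum norm of a Brownian bridge has a continuous distribution, so the limit in (i) is $(\sqrt{1-\alpha})^2$.

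(ii) We first check that $z^*:=\sup_\ell z(\ell)$ is finite. A standard bridge at $u=r/\ell$, multiplied by $\sqrt\ell$, can be represented as $\bW_r-(r/\ell)\bW_\ell$ with a Wiener process $\bW$. The variable $\Xi:=\sup_{r\geq0}\|\bW_r\|(1+r)^{-3/4}$ is finite. Since $r(1+r)^{-3/4}$ is increasing, $\|\bW_r-(r/\ell)\bW_\ell\|\leq2\Xi(1+r)^{3/4}$ for $r\leq\ell$. For $u\leq1/2$ we have $\ell u(1-u)\geq r/2$, so the supremum over such $u$ is at most $4\Xi$. The other half has the same law by time reversal. Hence $z^*<\infty$.

Let $\eta>0$ and take $G_T$ from Theorem \ref{thm:cons}. For a candidate $t>\tau$ we use \eqref{eq:cons} on $[0,t]$, and for $t<\tau$ we use it on $[t,T]$. In both cases $w\geq\rho_0|t-\tau|$, where $\rho_0:=\rho\wedge(1-\rho)$. For large $w$ we have $z^*(1+w)^{3/4}\leq cw$. So, if $K$ is large enough and $|t-\tau|\geq K$,
\[
\limsup_{\vare\to0}\PP(\{t\in\cT^\vare\}\cap G_T)\leq6\ee^{-c\rho_0|t-\tau|}.
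\]
Integrating over $t\in(0,T)$ and using Fatou's lemma for bounded functions, we get
\[
\limsup_{\vare\to0}\EE\bigl(|\cT^\vare\setminus[\tau-K,\tau+K]|\,\bone_{G_T}\bigr)\leq\frac{12}{c\rho_0}\,\ee^{-c\rho_0K}.
\]
Markov's inequality completes the proof, since $\eta$ is arbitrary.
\proofend

\section{Details of the proofs}\label{sec:details}

The first lemma is the approximation result used in Theorems \ref{thm:field} and \ref{thm:equiv}. The other three verify the properties of the CIR process used above.

\begin{Lem}\label{lem:dense}
There is a countable family $\cC$ of contrasts with the following property. Let $q$ be a nonnegative continuous function on an open interval, and let $U:=\{(x,l):0<l<q(x)\}$. Then the members of $\cC$ supported in $U$ are dense in
\[
\Bigl\{k\in L^2(U):\int k(x,l)\,\dd l=0\text{ for almost every }x\Bigr\}.
\]
\end{Lem}

\proofstart
Fix a smooth compactly supported probability density on the plane, and consider its rational translates and dilates supported in $\RR\times(0,\infty)$. Let $\cC$ consist of the rational linear combinations of their derivatives with respect to $l$. The closure of the members supported in $U$ is a linear subspace of the displayed Hilbert space.

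Suppose that $k$ in that Hilbert space is orthogonal to this subspace. Then, on every relatively compact open subset of $U$, all sufficiently fine mollifications of $k$ have zero $l$-derivative. Hence $\partial_lk=0$ in $U$ in the sense of distributions. The vertical sections of $U$ are intervals, so $k$ depends only on $x$. Its vertical integrals vanish, and so $k=0$.
\proofend

\begin{Lem}\label{lem:bridge}
The CIR process satisfies {\rm(B)} for all $a>0$ and $b\in\RR$, with
\[
\zeta_t=\sigma^2X_t\,\partial_x\log p_{\tau-t}(X_t,X_\tau),
\]
where $p$ is the transition density. If $b>0$ and $g$ is affine, then $\int_0^\tau|g(X_t)\zeta_t|\,\dd t$ is bounded in probability, uniformly in $\tau$.
\end{Lem}

\proofstart
The transition law is a scaled noncentral chi-squared distribution \citep{CIR}. Thus
\[
p_s(x,y)=\sum_{n\geq0}\ee^{-\kappa_sx}\frac{(\kappa_sx)^n}{n!}\,\varphi_{s,n}(y),\qquad\kappa_s:=\frac{2b}{\sigma^2(\ee^{bs}-1)},
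\]
where the $\varphi_{s,n}$ are gamma densities not depending on $x$, and $\kappa_s:=2/(\sigma^2s)$ if $b=0$. For $y>0$ this function is positive and smooth in $(s,x)\in(0,\infty)\times[0,\infty)$. Given $X_0$, conditioning on $X_\tau=y$ multiplies the law of the path up to $t<\tau$ by $p_{\tau-t}(X_t,y)/p_\tau(X_0,y)$. Girsanov's theorem yields the stated drift on $[0,\tau)$.

Termwise differentiation gives $\int|x\,\partial_xp_s(x,y)|\,\dd y\leq\EE|\Pi-\kappa_sx|\leq\sqrt{\kappa_sx}$, where $\Pi$ is Poisson with mean $\kappa_sx$. For affine $g$ we therefore have
\[
\EE\Bigl(\int_0^\tau|g(X_t)\zeta_t|\,\dd t\Bigm|X_0\Bigr)\leq\sigma^2\sup_{t\leq\tau}\EE\bigl(|g(X_t)|\sqrt{X_t}\mid X_0\bigr)\int_0^\tau\sqrt{\kappa_s}\,\dd s<\infty.
\]
The case $g=1$ extends the decomposition to $[0,\tau]$. If $b>0$, then $\sup_t\EE(X_t^2\mid X_0)<\infty$ and $\sqrt{\kappa_s}$ is integrable on $(0,\infty)$, so the bound is uniform in $\tau$.
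\proofend

For $b>0$ the CIR process has a gamma stationary density $\pi$, obeys the ergodic theorem and converges to stationarity in total variation; see \citet[Sections 2 and 5]{PS} and the references there. Like any stationary one-dimensional diffusion, its stationary version is reversible. Uniform laws of large numbers for local times are known in general \citep{vZ}, but the case we need has a short proof.

\begin{Lem}\label{lem:erg}
Let $b>0$. For every initial distribution, almost surely, $\max_{s\leq t}X_s=\mathrm{o}(t^{1/4})$ and $L_t^x/t\to\sigma^2x\pi(x)$ locally uniformly on $(0,\infty)$, as $t\to\infty$.
\end{Lem}

\proofstart
Both properties are unaffected by deleting an initial part of the path, and $X$ hits the level 1 from every starting point. By the strong Markov property it suffices to treat the stationary process. The first statement then follows from $\EE\max_{s\leq1}X_s^4<\infty$ and the Borel--Cantelli lemma.

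With $U_t^x:=\sigma\int_0^t\bone\{X_s>x\}\sqrt{X_s}\,\dd W_s$, Tanaka's formula reads
\[
\tfrac12L_t^x=(X_t-x)^+-(X_0-x)^+-\int_0^t\bone\{X_s>x\}(a-bX_s)\,\dd s-U_t^x.
\]
After division by $t$, the first two terms tend to zero uniformly. The integral is a difference of two monotone functions of $x$, whose ergodic limits are continuous. So, divided by $t$, it converges locally uniformly.

For $t\geq1$ the formula shows that $\sup_x\EE(L_t^x)^2\leq Ct^2$. The Burkholder--Davis--Gundy inequality gives $\EE|U_t^x|^4\leq Ct^2$ and
\[
\EE|U_t^x-U_t^y|^4\leq C\,\EE\Bigl(\int_x^yL_t^z\,\dd z\Bigr)^2\leq Ct^2|x-y|^2.
\]
By Kolmogorov's criterion, the supremum of $|U_t^x|$ over a compact set of levels has fourth moment at most $Ct^2$. By the Borel--Cantelli lemma, $U_t^x/t\to0$ locally uniformly along the integers. Since $L_t^x$ is monotone in $t$, the ratio $L_t^x/t$ converges locally uniformly as $t\to\infty$. The occupation formula and the ergodic theorem identify the limit.
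\proofend

\begin{Lem}\label{lem:windows}
Under the assumptions of Theorem \ref{thm:cons}, let $g$ be affine. There are $c_0,C_0>0$ such that, for every $\eta>0$, there is a $K_0$ for which the following event $G_T$ has probability at least $1-\eta$ for all large $T$. We have $\int_0^\tau|g(X_r)\zeta_r|\,\dd r\leq K_0$, and every interval $[s,t]\subset[0,T]$ with $\tau$ as an endpoint and with length $\ell\geq K_0$ satisfies
\begin{equation}\label{eq:window}
\min_{x\in[1,2]}(L_t^x-L_s^x)\geq c_0\ell,\qquad\int_s^tg(X_r)^2\,\dd\langle X\rangle_r\leq C_0\ell,\qquad\max_{r\in[s,t]}X_r\leq\ell^{1/4}.
\end{equation}
\end{Lem}

\proofstart
The bound involving $\zeta$ follows from Lemma \ref{lem:bridge}. Consider a CIR process with either of the two parameter vectors and a fixed initial law. By Lemma \ref{lem:erg} and the ergodic theorem, it satisfies \eqref{eq:window} on all intervals $[0,\ell]$ with $\ell\geq K_0$, with probability tending to one as $K_0\to\infty$. Here $c_0$ and $C_0$ depend only on the parameters and on $g$.

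The law of $X_\tau$ converges in total variation to the stationary law of the first segment. This settles the intervals to the right of $\tau$.

The total variation distance between $(X_r)_{r\in[\tau/2,\tau]}$ and a stationary path also tends to zero. By reversibility, this settles the intervals $[\tau-\ell,\tau]$ with $K_0\leq\ell\leq\tau/2$.

The remaining intervals contain $[\tau/2,\tau]$ and are contained in $[0,\tau]$. With probability tending to one, $\int_0^\tau g(X)^2\,\dd\langle X\rangle\leq C_0\tau$ and $\max_{r\leq\tau}X_r\leq(\tau/2)^{1/4}$. So these intervals satisfy \eqref{eq:window} after $c_0$ is halved and $C_0$ is doubled.
\proofend

\end{document}
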